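# A Short Proof of the Gribonval–Nielsen Theorem on Unions of Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gribonval and Nielsen found a coherence condition under which a representation in a union of $L\ge2$ orthonormal bases of $\mathbb R^N$ or $\mathbb C^N$ is the unique one of least $\ell^1$ norm. Their proof uses linear programming duality, and a later proof by Tropp estimates the inverse of a Gram matrix. We prove the full theorem by adding up one scalar inequality for each basis. Their bound on the total number of nonzero coefficients then follows from the Cauchy–Schwarz inequality. For $L\ge3$ we also raise the constant in that bound to $(L-1)/(2L-3)$, which is the best constant that depends only on $L$.**

***Index Terms*—Basis pursuit, coherence, dictionaries, null space property, sparse representations, unions of orthonormal bases.**

## I. INTRODUCTION

Let $\mathcal H$ be $\mathbb R^N$ or $\mathbb C^N$. A signal $s\in\mathcal H$ may need many terms in each of several orthonormal bases, and yet very few when the bases are used together. Its expansion is then no longer unique, and a rule is needed to select the short one.

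*Definition 1:* A matrix $\boldsymbol D=[g_1,\dots,g_K]$ whose columns have norm one and span $\mathcal H$ is called a **dictionary**. Its **coherence** is
$$M:=\max_{j\ne k}|\langle g_j,g_k\rangle|.$$

We exclude the trivial case $M=0$ and write $\|\alpha\|_0$ for the number of nonzero entries of $\alpha$. Given $s=\boldsymbol D\alpha$, the question is whether $\alpha$ is the only solution of
$$\text{minimize}\quad\|\beta\|_0\quad\text{subject to }\boldsymbol D\beta=s\tag{1}$$
and of the convex problem
$$\text{minimize}\quad\|\beta\|_1\quad\text{subject to }\boldsymbol D\beta=s.\tag{2}$$

Donoho and Huo [1] and Elad and Bruckstein [2] gave sufficient conditions for a pair of orthonormal bases. The main theorem of Gribonval and Nielsen [3, Theorem 2] treats a union of $L$ such bases. It says that if $\alpha$ has $K_l$ nonzero entries in the $l$th basis, with $K_1\le\dots\le K_L$, and
$$\sum_{l\ge2}\frac{MK_l}{1+MK_l}<\frac1{2(1+MK_1)},\tag{3}$$
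then $\alpha$ is the only solution of (2).

We know of two methods of proof for general $L$. The original one, modeled on [2], sets up a linear program in $LN$ variables, passes to the dual, and builds a family of dual feasible points by cases. Tropp [4, Theorem 3.7] instead majorizes an inverse Gram matrix by a Neumann series, which is evaluated by inverting a block matrix and summing a second series. Li and Zhong [5] extend that computation to nonorthogonal blocks. For two blocks there is also a direct approach, due to Feuer and Nemirovski [6] and developed by Kuppinger, Durisi, and Bölcskei [7, Appendix D]. It separates the mass of a kernel vector on and off the support and then maximizes a rational function. Unions of bases in the presence of noise are studied in [8].

Our proof needs no duality, matrix inversion, maximization, or case distinction. It starts from the coordinate estimate behind the uncertainty principle in [3, Lemma 3], and it splits the mass as in [6], [7]. The additional observation is that the off-support masses can all be given the same coefficient, after which the inequalities add up to exactly what (3) requires.

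Section II contains the complete proof. In Section III we deduce that, in a union of $L\ge 2$ orthonormal bases, $\alpha$ is the only solution of both (1) and (2) when
$$\|\alpha\|_0\le\Big(\sqrt2-1+\frac1{2(L-1)}\Big)\frac1M.\tag{4}$$
This is [3, Corollary 2], with its restriction on the case of equality removed. For $L\ge3$ we reach the same conclusion under the weaker hypothesis
$$\|\alpha\|_0<\frac{L-1}{2L-3}\cdot\frac1M,\tag{5}$$
which we have not found in the literature. Section IV gives dictionaries for which (5) is sharp.

## II. SPARSE $\ell^1$ REPRESENTATIONS

The argument never uses the completeness of the individual bases, so we work with orthonormal systems.

*Definition 2:* An **orthonormal partition** of $\boldsymbol D$ is a partition of $\{1,\dots,K\}$ into sets $I_1,\dots,I_L$, possibly empty, such that each family $\{g_k\}_{k\in I_l}$ is orthonormal.

For a set $S$ of indices, let $x_S$ be the restriction of a vector $x$ to $S$. Put $K_l:=\operatorname{card}(S\cap I_l)$, number the parts so that $K_1$ is the smallest of these, and define
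$$p_l:=\frac{MK_l}{1+MK_l},\qquad \rho:=(1+MK_1)\sum_{l\ge2}p_l .$$
Thus $p_l\ge p_1$ for all $l$, and (3) says that $\rho<1/2$.

*Lemma 1:* Let $\boldsymbol D$ be a dictionary with an orthonormal partition. If $\boldsymbol Dx$ is orthogonal to $g_k$ for all $k\in S$, in particular if $\boldsymbol Dx=0$, then
$$\|x_S\|_1\le\rho\,\|x\|_1 .$$

*Proof:* We may assume $\|x\|_1=1$. Put $a_l:=\|x_{I_l\cap S}\|_1$, $b_l:=\|x_{I_l\setminus S}\|_1$, and $a:=\|x_S\|_1$. For $k\in I_l\cap S$, the equation $\langle\boldsymbol Dx,g_k\rangle=0$ gives
$$|x_k|=\Big|\sum_{j\notin I_l}x_j\langle g_j,g_k\rangle\Big|\le M(1-a_l-b_l).$$
Hence $a_l\le MK_l(1-a_l-b_l)$. Solving for $a_l$, we get
$$a_l\le p_l-p_lb_l\le p_l-p_1b_l .\tag{6}$$
Add these inequalities. Since $\sum_la_l=a$ and $\sum_lb_l=1-a$, the result is
$$a\le\sum_{l\ge2}p_l+p_1a .$$
As $1-p_1=1/(1+MK_1)$, this says that $a\le\rho$. □

The theorem follows by the usual null space argument [1]–[3], which takes one line.

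*Theorem 1 (Gribonval–Nielsen):* Let $\boldsymbol D$ be a union of $L$ orthonormal bases or, more generally, a dictionary with an orthonormal partition. Suppose that $\alpha$ has $K_l$ nonzero entries in the $l$th part, that $K_1=\min_lK_l$, and that (3) holds. Then $\alpha$ is the only solution of (2) for $s=\boldsymbol D\alpha$.

*Proof:* Let $S$ be the support of $\alpha$. Any other representation of $s$ is $\alpha+x$ with $\boldsymbol Dx=0$ and $x\neq0$. By the triangle inequality and Lemma 1,
$$\|\alpha+x\|_1-\|\alpha\|_1\ \ge\ \|x\|_1-2\|x_S\|_1\ \ge\ (1-2\rho)\|x\|_1\ >\ 0.\qquad\square$$

This completes the proof of the main theorem, over both fields and whether or not some $K_l$ vanish.

To see the role of (6), write (3) in the equivalent form
$$p_1+2\sum_{l\ge2}p_l<1.\tag{7}$$
When $S$ is the support of a nonzero kernel vector $x$, all $b_l$ vanish, and our calculation reduces to the proof in [3, Lemma 3] that $\sum_lp_l\ge1$. For general $S$, discarding the $b_l$ would lead to the more restrictive condition $2\sum_lp_l<1$. Keeping them, with the common coefficient $p_1$, is what removes the factor $2$ from the first term of (7).

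Lemma 1 also yields the *exact recovery condition* that Tropp [4] derives from (3) in his analysis of orthogonal matching pursuit. Assume $\rho<1/2$. By the lemma, no nonzero kernel vector is supported in $S$, so $\{g_k\}_{k\in S}$ is linearly independent. For $j\notin S$, let $\boldsymbol D\gamma$, with $\gamma$ supported in $S$, be the orthogonal projection of $g_j$ onto the span of this family. Apply the lemma to $x=e_j-\gamma$, where $e_j$ is the $j$th coordinate vector. This gives $\|\gamma\|_1\le\rho(1+\|\gamma\|_1)$, hence $\|\gamma\|_1<1$, which is Tropp's condition.

## III. SPARSITY THRESHOLDS IN UNIONS OF BASES

We turn to conditions that involve only $\|\alpha\|_0$. As observed in [3, Lemma 2], for these it is enough to treat (2). Indeed, suppose that every vector with at most $\|\alpha\|_0$ nonzero entries is the only solution of its own problem (2). If $\boldsymbol D\beta=\boldsymbol D\alpha$ and $\|\beta\|_0\le\|\alpha\|_0$, then $\alpha$ and $\beta$ are both the only solution of the same problem, so $\beta=\alpha$. Thus $\alpha$ is also the only solution of (1).

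The bound for arbitrary dictionaries, due to Gribonval and Nielsen [3, Theorem 1] and to Donoho and Elad [9], is a special case of Theorem 1.

*Corollary 1:* In any dictionary, a vector $\alpha$ with $\|\alpha\|_0<\frac12(1+1/M)$ is the only solution of (1) and of (2).

*Proof:* Let $I_1$ be empty and let the other parts be singletons. Then $\rho=M\|\alpha\|_0/(1+M)<1/2$. □

For the rest of this section, $\boldsymbol D$ is a union of $L$ orthonormal bases and $S$ is the support of $\alpha$. We write
$$n:=L-1,\qquad y_l:=MK_l,\qquad c:=\sum_ly_l=M\|\alpha\|_0,\qquad c_L:=\sqrt2-1+\frac1{2n}.$$
In the next proof, the Cauchy–Schwarz inequality replaces the Lagrange multipliers of [3].

*Corollary 2:* In a union of $L\ge2$ orthonormal bases, a vector $\alpha$ satisfying (4) is the only solution of (1) and of (2).

*Proof:* Since $p_l=1-1/(1+y_l)$, condition (7) reads
$$T:=\frac1{1+y_1}+\sum_{l\ge2}\frac2{1+y_l}>2n .$$
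We have $\sum_l(1+y_l)=L+c$, so the Cauchy–Schwarz inequality gives
$$(L+c)\,T\ge(1+\sqrt2\,n)^2=2n(L+c_L).$$
By hypothesis $c\le c_L$. Therefore $T>2n$, unless $c=c_L$ and $1+y_l=\sqrt2(1+y_1)$ for all $l\ge2$.

This exceptional case, which is the one excluded in [3], cannot occur. It would force $1+y_1=1/\sqrt2+1/(2n)$. For $n\ge2$ this makes $y_1$ negative. For $n=1$ it gives $y_2=1/\sqrt2$ and $K_1/K_2=y_1/y_2=1-1/\sqrt2$, which is irrational. □

The negative value of $y_1$ suggests that $c_L$ can be increased when $L\ge3$.

*Corollary 3:* In a union of $L\ge3$ orthonormal bases, a vector $\alpha$ satisfying (5) is the only solution of (1) and of (2).

*Proof:* Let $t:=1/(2n-1)$, so that (5) says $c<nt$. The function $\varphi(y):=y/(1+y)$ is concave on $[0,\infty)$, and since $n\ge2$,
$$2\varphi(t)=\frac1n,\qquad\lambda:=2\varphi'(t)=2\Big(1-\frac1{2n}\Big)^2\ge\frac98 .$$
The tangent at $t$ gives $2p_l\le1/n+\lambda(y_l-t)$. Also $p_1\le y_1\le\lambda y_1$. Hence
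$$p_1+2\sum_{l\ge2}p_l\le1+\lambda(c-nt)<1,$$
which is (7). □

The constant in (5) exceeds $c_L$ for every $L\ge3$, because for $n\ge2$
$$\frac n{2n-1}-c_L=\frac32-\sqrt2-\frac{n-1}{2n(2n-1)}\ge\frac{17}{12}-\sqrt2>0 .$$
Table I compares the two. The new constant stays above $1/2$, and the threshold of Corollary 3 exceeds that of Corollary 1 exactly when $M<1/(2L-3)$.

TABLE I
CONSTANTS MULTIPLYING $1/M$ IN (4) AND (5), ROUNDED TO THREE DECIMALS

| $L$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| (4) | 0.664 | 0.581 | 0.539 | 0.514 | 0.498 |
| (5) | 0.667 | 0.600 | 0.571 | 0.556 | 0.545 |

## IV. EXTREMAL DICTIONARIES

For two bases, Feuer and Nemirovski [6] showed that the constant $\sqrt2-1/2$ cannot be increased. For more bases, Shen, Yu, Shen, and Li [10] gave explicit dictionaries that attain the uncertainty principle of [3]. To attain (5), we prescribe the Gram matrix of a few vectors and complete them to bases by a standard random choice. Nothing in the previous sections depends on this construction.

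*Theorem 2:* Let $L\ge2$ and $m\ge1$ be integers, and let $M:=1/((2L-3)m)$. For all sufficiently large $N$, there are a union $\boldsymbol D$ of $L$ orthonormal bases of $\mathbb R^N$ with coherence $M$ and vectors $\alpha\ne\beta$ such that $\boldsymbol D\alpha=\boldsymbol D\beta$, $\|\alpha\|_1=\|\beta\|_1$, and $\alpha$ has $K_1=0$ and $K_2=\dots=K_L=m$.

*Proof:* Put $n_1:=(2L-3)m$ and $n_l:=m$ for $l\ge2$, and let $q_l:=Mn_l/(1+Mn_l)$. Then $q_1=1/2$ and $q_l=1/(2L-2)$ for $l\ge2$, so $\sum_lq_l=1$.

Let $G$ be the symmetric matrix with identity blocks of sizes $n_1,\dots,n_L$ on the diagonal and all entries outside these blocks equal to $-M$. For a real vector $z=(z^1,\dots,z^L)$, let $\sigma_l$ be the sum of the entries of $z^l$. Since $1/n_l+M=M/q_l$, two applications of the Cauchy–Schwarz inequality give
$$z^TGz=\sum_l\big(\|z^l\|_2^2+M\sigma_l^2\big)-M\Big(\sum_l\sigma_l\Big)^2\ge M\Big[\sum_l\frac{\sigma_l^2}{q_l}-\Big(\sum_l\sigma_l\Big)^2\Big]\ge0 .$$
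Both inequalities are equalities for the vector $x$ whose $l$th block $x^l$ has all entries equal to $q_l/n_l$. Thus, for $N\ge\sum_ln_l$, the matrix $G$ is the Gram matrix of $L$ orthonormal systems in $\mathbb R^N$, and $x$ is a linear relation among their vectors.

Complete each system, independently, by a uniformly random orthonormal basis of its orthogonal complement. Each added vector $u$ is uniform on the unit sphere of a subspace of dimension $d\ge N-n_1$, and it is independent of any vector $v$ of another basis. A coordinate on that sphere has sixth moment $15/(d(d+2)(d+4))$, so Markov's inequality gives
$$\Pr\{|\langle u,v\rangle|>M\}\le\frac{15}{M^6(N-n_1)^3}.$$
There are at most $(LN)^2$ such pairs. For large $N$, some completion $\boldsymbol D$ therefore has coherence exactly $M$.

Extend each $x^l$ by zeros, and set $\alpha:=(0,x^2,\dots,x^L)$ and $\beta:=(-x^1,0,\dots,0)$. Then $\boldsymbol D(\alpha-\beta)=\boldsymbol Dx=0$ and $\|\alpha\|_1=\|\beta\|_1=1/2$. □

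In these examples $\rho=1/2$ and $M\|\alpha\|_0=(L-1)/(2L-3)$. Hence the strict inequality in (3) is needed for every $L\ge2$. For $L\ge3$, no larger constant depending only on $L$ can be used in (5). The same examples work in $\mathbb C^N$. They say nothing about the best threshold in a prescribed dimension.

## V. CONCLUSION

The Gribonval–Nielsen condition (3) for unions of orthonormal bases comes from adding the $L$ inequalities (6), each of which uses only orthonormality and the triangle inequality. The same estimate gives Tropp's exact recovery condition under (3), the threshold $\frac12(1+1/M)$ for arbitrary dictionaries, and the threshold (4). For $L\ge3$ bases it leads to (5), whose constant is optimal when the dimension and the coherence are unrestricted.
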